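# Minimizing Convex Finite Sums for the Price of One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to minimize a sum of $n$ Lipschitz convex functions in dimension $d$ to high accuracy, when information about the terms is paid for one number at a time. The best known methods use $\tilde O(nd^2)$ evaluations of the terms, or $\tilde O(nd^2)$ bits of broadcast communication when each term is held by a different machine. We make two contributions. First, we reduce both costs to $\tilde O(nd+d^2)$, which is optimal up to logarithmic factors for all $n\ge d$. Second, we extend the bound to terms with few variables and to decomposable submodular minimization. With $n$ terms of $r$ variables each, the cost drops from $\tilde O(nr^2)$ to $\tilde O((n+d)r)$.

## 1. Introduction

Cutting-plane methods minimize a convex function in dimension $d$ with $\tilde O(d)$ subgradients, whatever its smoothness or conditioning (Levin, 1965; Newman, 1965). Here $\tilde O$ hides logarithms of the problem size and of the inverse accuracy. These methods underlie the best general bounds in derivative-free optimization (Protasov, 1996; Lee et al., 2018) and in distributed optimization (Tsitsiklis & Luo, 1987; Vempala et al., 2020). In both settings, a subgradient costs about $d$ units: $d$ evaluations in the first, and $d$ transmitted numbers in the second.

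Objectives in machine learning are usually sums of $n$ terms, one per example or per machine. A cutting-plane method then costs $\tilde O(nd^2)$, whereas one gradient of the sum costs $nd$. Variance reduction does not close this gap, since its guarantees depend polynomially on the accuracy or on a condition number (see Woodworth & Srebro, 2016).

The closest work is that of Dong et al. (2022) and Ghadiri et al. (2024). When term $i$ has $d_i$ variables, the latter obtain $\tilde O(\sum_i d_i^2)$ bits in the blackboard model, and the same number of evaluations for sums of submodular functions. Their weighted oracle bound gives the same count for derivative-free optimization, once a subgradient is charged $d_i$ evaluations. Each term thus costs as much as a separate optimization problem. Dong et al. note that with full supports they only match cutting-plane methods. They also suggest that the quadratic dependence may be optimal in the submodular case.

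We show that the quadratic price need not be paid once per term. Let $V_i$ be the set of variables of term $i$, and define
$$
m=\sum_{i=1}^n d_i,\qquad R=\sum_{j=1}^d\ \max_{i:\,j\in V_i}d_i .
$$
Then $R\le\min\{\sum_i d_i^2,\ d\max_i d_i\}$. With full supports, $m=nd$ and $R=d^2$. We obtain:

- a derivative-free algorithm using $\tilde O(m+R)$ evaluations;
- a deterministic blackboard protocol using $\tilde O(m+R)$ bits;
- an algorithm for decomposable submodular minimization using $\tilde O(m+R)$ evaluations;
- lower bounds of $\Omega(m)$ for the first two problems.

The first two problems therefore have complexity $\tilde\Theta(m)$ whenever $R=O(m)$, for instance when there are at least $d$ terms of equal size. We count queries and bits, and do not restrict local computation.

Our method stores one surrogate per term and reasons through the non-negative approximation errors, as in the incremental scheme of Mairal (2013). The surrogates are lower bounds, updated by convex combinations as in Lin et al. (2015). The main new ingredient is to weight a new tangent by the time elapsed since its term was last refreshed. One tangent can then stand for many terms, while the time average of the weighted tangents remains a valid lower bound.

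## 2. Basic Scheme

Let $\Theta\subseteq[-1,1]^d$ be a known compact convex set with non-empty interior. We consider
$$
f^\star=\min_{x\in\Theta}f(x),\qquad f=\sum_{i=1}^n f_i .
$$
Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz for the $\ell_1$-norm. It depends only on a known set $V_i$ of $d_i\ge1$ coordinates, and every coordinate belongs to some $V_i$. Other norms, radii and Lipschitz constants only change logarithmic factors, by rescaling.

Given $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point $\hat x\in\Theta$ with $f(\hat x)\le f^\star+\varepsilon$. We write $L=\log(2nd/\varepsilon)$ and $H=\sum_{s=1}^m 1/s$, and fix
$$
\alpha=\frac{\varepsilon}{1280\,mH},\qquad C_0=\max\Big\{m,\ 80R\log\frac d\alpha\Big\},\qquad \eta=\frac{\varepsilon}{32HC_0}.
$$
Thus $C_0=O(m+RL)$ and $\log(1/\eta)=O(L)$.

**Definition 2.1 (Surrogates and Values).** A *surrogate* of $f_i$ is an affine function $g$ of the coordinates in $V_i$, with slopes in $[-1,1]$, such that $g\le f_i$ on $\Theta$. Its *size* is $d_i$. It is *tight at $x$* if $g(x)\ge f_i(x)-\eta$. A *value* of $f_i$ at $x$ is a number in $[f_i(x),f_i(x)+\eta]$.

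**Phases.** The algorithm holds surrogates $g_1,\dots,g_n$, a point $\hat x\in\Theta$ and a bound $u\ge f(\hat x)$. These stay fixed during a phase, as do
$$
\ell=\min_\Theta\sum_i g_i,\qquad \Delta=u-\ell,\qquad \delta=\frac{\Delta}{4H},\qquad h_0=\sum_i g_i-\ell,\qquad h_i=f_i-g_i .
$$
We have $\ell\le f^\star$, and
$$
f-\ell=h_0+\sum_{i=1}^n h_i,\qquad\text{with } h_0,\dots,h_n\ge0\text{ on }\Theta. \tag{1}
$$
The function $h_0$ is known, and the phase works in the convex body $\Theta'=\{x\in\Theta:h_0(x)\le\Delta/4\}$. Each term has an *age* $a_i$ and a *tolerance*
$$
\theta_i=\delta d_i/a_i ,
$$
both of which change during the phase.

**Centers.** Term $i$ belongs to *class* $k$ if $2^{k-1}<d_i\le2^k$. For each non-empty class, let $J_k$ be the union of its sets $V_i$. Let $U_k$ be the uniform distribution on the projection of $\Theta'$ onto the coordinates $J_k$. The algorithm keeps a convex penalty $\Phi_k\ge0$ on these coordinates, and solves
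$$
\mathcal E=\min_{x\in\Theta',\,(\pi_k)}\ \sum_k\Big[\mathbb E_{\pi_k}\Phi_k+2^k\,\mathrm{KL}(\pi_k\|U_k)\Big]
\quad\text{s.t. each }\pi_k\text{ has mean }x_{J_k}. \tag{2}
$$
We call the optimal $x$ the *center*. With full supports there is one class, and the center is the centroid of the density proportional to $\exp(-\Phi_k/2^k)$ on $\Theta'$. In general, (2) uses entropic barriers (Bubeck & Eldan, 2015) weighted by query costs. Weighting by cost is an idea of Ghadiri et al. (2024).

> **Algorithm 1: Basic Scheme**
>
> 1. Take any $\hat x\in\Theta$. For every $i$, obtain a value $v_i$ at $\hat x$ and a surrogate $g_i$ tight at $\hat x$. Set $u=\sum_i v_i$.
> 2. If $\Delta\le\varepsilon$, output $\hat x$. Otherwise start a phase with $a_i=d_1+\dots+d_i$, $\Phi_k=0$ and $C=0$.
> 3. While $C<C_0$, let $x$ be the center and call a *search*, which returns one of two outcomes.
>    - **A point $y\in\Theta$ with $f(y)\le\ell+3\Delta/4$.** Set $\hat x=y$ and $u=\ell+3\Delta/4$, and go to step 2.
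>    - **An index $i$ and a surrogate $q$ of $f_i$ with $q(x)-g_i(x)\ge\theta_i/2$.** *Refresh* term $i$ as follows. Record $(i,a_i,q)$, and add $\frac{2a_i}{\delta}(q-g_i)_+$ to the penalty of its class. Set $a_i=0$. Then add $d_i$ to $C$ and to all $n$ ages.
> 4. Let $(i_t,\omega_t,q_t)$ be the records of this phase. Choose $\beta_t\in[0,1]$ to maximize $\min_\Theta\sum_i g_i'$, where
> $$g_i'=g_i+\frac1{2C}\sum_{t:\,i_t=i}\beta_t\omega_t\,(q_t-g_i).$$
> Replace each $g_i$ by $g_i'$, and go to step 2.

To see why ages are useful, suppose that the terms have equal size, and that an error of order $\Delta$ is spread evenly over $s$ of them. One of these has waited for at least $s$ refreshes, so its tangent receives enough weight to represent all $s$. On the other hand, the weights that a term receives over time add up to about the length of the phase.

The first inequality below is the harmonic-sum bound familiar from interval and recency-rank coding (Elias, 1987). All proofs are in Appendix B.

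**Lemma 2.1 (Properties of Ages).** *During a phase:*

- *$\sum_i\theta_i\le\Delta/4$;*
- *$\theta_i\ge4\eta$ for every $i$, as long as $C<C_0$;*
- *$\sum_{t:\,i_t=i}\omega_t\le m+C$ for every $i$.*

**Lemma 2.2 (Progress of the Lower Bound).** *If a phase reaches step 4, then each $g_i'$ is a surrogate of $f_i$, and*
$$
\min_\Theta\sum_i g_i'\ \ge\ \ell+\frac{\Delta}{160H}.
$$

### 2.1. Convergence Analysis

Every phase lowers $u$ or raises $\ell$. This bounds the number of surrogates, however the search is done.

**Proposition 2.1 (Surrogate Complexity).** *Algorithm 1 returns an $\varepsilon$-solution after $O(L^2)$ phases. The surrogates obtained in steps 1 and 3 have total size $O((m+R)L^3)$.*

For terms of equal size, this amounts to $O((n+d)L^3)$ surrogates in all. When $n\ge d$, a term is thus asked for polylogarithmically many subgradients on average.

The simplest search asks for a value $v_i$ of every term at the center. If $v_i-g_i(x)\le\theta_i$ for all $i$, then $f(x)\le\ell+\Delta/2$ by (1) and Lemma 2.1, and it returns $x$. Otherwise it takes an index with $v_i-g_i(x)>\theta_i$ and a surrogate $q$ tight at $x$. This is a valid outcome, since
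$$
q(x)-g_i(x)\ \ge\ v_i-2\eta-g_i(x)\ >\ \theta_i-2\eta\ \ge\ \theta_i/2. \tag{3}
$$
With full supports and $n\le d$, this search uses $O(ndL^3)$ values in total. Section 3 gives a search that is efficient for all $n$ and all supports.

### 2.2. Cost of a Surrogate

**Evaluation model.** A query $(i,x)$, with $x\in\mathbb R^d$, returns $f_i(x)$. We build surrogates from finite differences at a randomly perturbed point, following Lee et al. (2018).

**Blackboard model.** Machine $i$ knows $f_i$, and the machines write bits on a shared board. The board and any public coins determine who writes next, and they determine the output. The cost is the number of bits written. We build surrogates by rounding a tangent.

**Lemma 2.3 (Building Surrogates).** *Let $x\in\Theta$.*

- *In the evaluation model, a value of $f_i$ at $x$ costs one query. A surrogate tight at $x$ costs $O(d_i)$ queries in expectation, and is always valid.*
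- *In the blackboard model, with the normalization $f_i(0)=0$, a value costs $O(L)$ bits and a tight surrogate costs $O(d_iL)$ bits.*

Each machine can enforce this normalization by subtracting a constant.

## 3. Lazy Scheme

We now evaluate a term only when its past values suggest that it may exceed its tolerance. Dong et al. (2022) achieve this with inner approximations of the epigraphs. We use a dual form of their idea, and keep a weight on the possible tangents of each error $h_i$.

Let $\mathcal B_i=[-1,1]\times[-1,1]^{V_i}\times[0,1]$. For $p=(b,w,\gamma)\in\mathcal B_i$, write $p(z)=b+w^\top z_{V_i}$. The triple represents the affine function $p(\cdot)/\gamma$. Let $N\ge2$ be the smallest integer such that
$$
\frac{210\,m^3\log(2mN)}{\sqrt N}\le\frac\varepsilon4,\qquad\text{and set}\qquad \kappa=\frac1{3m\sqrt N}. \tag{4}
$$
Then $\log N=O(L)$. At the start of each phase, we set $W_i\equiv1$ on $\mathcal B_i$ and create an empty list of points. Both persist from one search to the next within the phase.

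> **Algorithm 2: Lazy Search at the Center $x$**
>
> Repeat:
>
> 1. For every $i$, let $\bar p_i=(\bar b_i,\bar w_i,\bar\gamma_i)$ be the centroid of $W_i$, and set $\tau_i=\bar p_i(\cdot)/\bar\gamma_i$.
> 2. If $\tau_i(x)\le\theta_i$ for all $i$, append $x$ to the list and multiply every $W_i(p)$ by $\exp\big(\kappa(p(x)-\gamma\theta_i)\big)$. If the list now has $N$ entries, return their average.
> 3. Otherwise, take the first $i$ with $\tau_i(x)>\theta_i$. Obtain a value $v$ of $f_i$ at $x$, and set $e=v-g_i(x)$.
>    - If $e>\theta_i$, return $i$ and a surrogate tight at $x$.
>    - If $e\le\theta_i$, set $W_i(p)=0$ wherever $p(x)>\gamma e$.

Step 2 makes no query, and the same center may be appended several times. The last operation is an example of a *cut*. In general, a cut of term $i$ sets $W_i(p)=0$ wherever $p(z)>\gamma e$, for a pair $(z,e)$ satisfying
$$
z\in\Theta,\qquad h_i(z)\le e\le\tau_i(z). \tag{5}
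$$

**Lemma 3.1 (Lazy Verification).** *Suppose that the weights change only through step 2 and through cuts. Then term $i$ undergoes $O(d_iL)$ cuts in a phase. If the list reaches $N$ entries, their average $y$ satisfies $f(y)\le\ell+3\Delta/4$.*

Every value requested by Algorithm 2 leads to a cut or to a refresh, and both are now bounded. This gives our main result.

**Proposition 3.1 (Evaluation and Communication Complexity).** *An $\varepsilon$-solution can be found:*

- *in the evaluation model, by an algorithm that is always correct and makes $O((m+R)L^3)$ queries in expectation;*
- *in the blackboard model, by a deterministic protocol that writes $O((m+R)L^4)$ bits.*

*With full supports, both costs are $\tilde O(nd+d^2)$.*

## 4. Submodular Scheme

Consider $F(S)=\sum_iF_i(S\cap V_i)$ for $S\subseteq\{1,\dots,d\}$, where each $F_i$ is submodular with integer values in $[-M,M]$. A query evaluates one $F_i$ on one set.

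Take $\Theta=[0,1]^d$, and let $f_i$ be the Lovász extension of $(F_i-F_i(\emptyset))/(2M)$. An exact tangent of $f_i$ costs $d_i$ queries. However, a value costs just as much, so Proposition 3.1 does not apply directly. We first look for a cut at a vertex of the cube, where a value costs one query.

For $s\in(0,1]$, let $z_s$ be the indicator vector of $\{j:x_j\ge s\}$. Once step 3 of Algorithm 2 has chosen $i$, we replace the rest of that step by the following.

1. Draw $\lceil\log_2d\rceil$ independent thresholds $s$ with density proportional to $\tau_i(z_s)_+$. If one of them satisfies $h_i(z_s)\le\tau_i(z_s)$, cut with $(z_s,h_i(z_s))$.
2. If none does, compute $f_i(x)$ and an exact tangent $q$ at $x$. Return $(i,q)$ if $h_i(x)\ge\theta_i/2$. Otherwise, cut with $(x,h_i(x))$.

**Proposition 4.1 (Decomposable Submodular Minimization).** *A minimizer of $F$ can be found by an algorithm that is always correct and makes $O((m+R)\log^4(2ndM))$ queries in expectation.*

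For $n\ge d$ terms of size $r$, this is $\tilde O(nr)$ queries. The bounds of Dong et al. (2022) and Ghadiri et al. (2024) are $\tilde O(nr^2)$.

## 5. Lower Bounds

The term $m$ is necessary for every choice of supports. We use the standard reduction from computing a mean, which Korhonen & Alistarh (2021) use for point-to-point communication.

**Proposition 5.1 (Lower Bounds).** *Fix $V_1,\dots,V_n$, let $\Theta=[-1,1]^d$, and let $\varepsilon\le10^{-4}/(nm)$. Consider a randomized method that returns an $\varepsilon$-solution with probability at least $2/3$ on every instance. On some instance, its expected cost is at least $m/2$ in the evaluation model, and at least $m/6$ in the blackboard model.*

In particular, with full supports, $n\ge d$ and a small enough inverse-polynomial accuracy, both complexities are $\tilde\Theta(nd)$.

## 6. Conclusion

When a convex sum has at least as many terms as variables, minimizing it to high accuracy takes about as many evaluations, or bits, as obtaining one gradient of each term. No smoothness or conditioning assumption is needed.

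Several questions remain. We have not shown that the term $R$ is necessary, although with full supports it matches the classical $\tilde O(d^2)$ upper bounds for one function and for two machines. Our protocol relies on broadcast, and does not give the same bound for point-to-point messages. Finally, the algorithms use exact centroids and many query-free steps. Unlike Dong et al. (2022), we do not claim a running time polynomial in $\log(1/\varepsilon)$.

## References

- Barndorff-Nielsen, O. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.
- Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022. arXiv:2208.03811.
- Elias, P. Interval and recency rank source coding: two on-line adaptive variable-length schemes. *IEEE Trans. Inform. Theory*, 1987.
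- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024. arXiv:2403.19146.
- Korhonen, J. H. and Alistarh, D. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.
- Levin, A. Y. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965.
- Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. *NIPS*, 2015.
- Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Mairal, J. Optimization with first-order surrogate functions. *ICML*, 2013.
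- Newman, D. J. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.
- Protasov, V. Y. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 1996.
- Rogers, C. A. and Shephard, G. C. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 1958.
- Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.
- Vempala, S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. *SODA*, 2020.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

---

# Supplementary Material

**Outline.** Appendix A states the classical results that we use. Appendix B proves the lemmas and propositions in their order of appearance.

## A. Mathematical Background

**Lemma A.1 (Grünbaum's Inequality; see Lovász & Vempala, 2007).** *Under a log-concave density, every closed halfspace containing the mean has probability at least $\exp(-1)$, and hence at least $1/3$.*

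**Lemma A.2 (Marginals of a Convex Body; Rogers & Shephard, 1958).** *Let $K\subset\mathbb R^d$ be a convex body, and let $K_J$ be its projection onto a set $J$ of coordinates. The $J$-marginal of the uniform distribution on $K$ has density at most $\binom d{|J|}/\mathrm{vol}(K_J)$.*

**Lemma A.3 (Exponential Tilts; see Barndorff-Nielsen, 1978).** *Let $\nu$ have a positive continuous density on a convex body $P$, and define*
$$
I(y)=\sup_\xi\Big\{\xi^\top y-\log\int \exp(\xi^\top z)\,d\nu(z)\Big\}.
$$
*Then $I$ is convex and lower semicontinuous. It is finite, differentiable and strictly convex in the interior of $P$, and infinite elsewhere. For interior $y$, the supremum is attained at $\xi=\nabla I(y)$, and the distribution proportional to $\exp(\xi^\top z)\,d\nu(z)$ has mean $y$.*

**Lemma A.4 (Lovász Extension; Lovász, 1983).** *Let $G$ be submodular on a set $V$, with $G(\emptyset)=0$. Its Lovász extension is convex on $\mathbb R^V$, and on $[0,1]^V$ it equals $\int_0^1G(\{j:x_j\ge s\})\,ds$. It is a maximum of linear functions whose coefficients are increments $G(S\cup\{j\})-G(S)$. Its value and a tangent at any point can be computed with $|V|$ evaluations of $G$.*

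We also use the minimax theorem and two elementary inequalities. The first is the Gibbs variational inequality,
$$
\mathbb E_\rho\phi+s\,\mathrm{KL}(\rho\|\pi)\ \ge\ -s\log\mathbb E_\pi \exp(-\phi/s)\qquad\text{for } s>0 .
$$
The second is Hoeffding's lemma: $\mathbb E\exp(X)\le\exp(\mathbb EX+B^2/2)$ whenever $|X|\le B$.

## B. Proofs of Lemmas and Propositions

### B.1. Proof of Lemma 2.1

**Sum of the tolerances.** We claim that the terms can always be ordered as $\sigma(1),\dots,\sigma(n)$ so that
$$
a_{\sigma(j)}\ \ge\ D_j:=d_{\sigma(1)}+\dots+d_{\sigma(j)}\qquad\text{for all } j .
$$
This holds at the start of the phase. When term $i$ is refreshed, move it to the front; its new age is $d_i$. For every other term, the partial sum grows by at most $d_i$, and the age grows by exactly $d_i$. This proves the claim.

With $D_0=0$, it follows that
$$
\sum_i\frac{d_i}{a_i}\le\sum_j\frac{D_j-D_{j-1}}{D_j}\le\sum_{s=1}^m\frac1s=H .
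$$
Hence $\sum_i\theta_i\le\delta H=\Delta/4$.

**Recorded weights and smallest tolerance.** The recorded weights of a term plus its current age equal its initial age plus $C$. This is at most $m+C$, which gives the third statement. It also gives $a_i\le2C_0$ while $C<C_0$. Since $\Delta>\varepsilon$, we then have $\theta_i\ge\varepsilon/(8HC_0)=4\eta$. ∎

### B.2. Proof of Lemma 2.2

We bound the value $\mathcal E$ of (2) from below and from above.

**Structure of the minimizer.** Write $\mathcal F(\rho)$ for the objective of (2) at a family $\rho=(\rho_k)$. Let $\nu_k$ be the distribution proportional to $\exp(-\Phi_k/2^k)\,U_k$. Up to an additive constant,
$$
\mathcal F(\rho)=\sum_k2^k\,\mathrm{KL}(\rho_k\|\nu_k).
$$
Let $I_k$ be the function that Lemma A.3 associates with $\nu_k$. The function $\sum_k2^kI_k(x_{J_k})$ is lower semicontinuous, and finite in the interior of $\Theta'$. It therefore has a minimizer $x$ on $\Theta'$, and each $x_{J_k}$ is interior to the support of $\nu_k$. This minimizer is unique by strict convexity, since the sets $J_k$ cover all coordinates.

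Set $\xi_k=\nabla I_k(x_{J_k})$, and let $\pi_k$ be proportional to $\exp(\xi_k^\top z)\,\nu_k$. Then $\pi_k$ is log-concave, with mean $x_{J_k}$. Let $\rho$ be any family with means $x'_{J_k}$, where $x'\in\Theta'$. Expanding the logarithm of the density of $\pi_k$ gives
$$
\mathrm{KL}(\rho_k\|\nu_k)=\mathrm{KL}(\rho_k\|\pi_k)+\mathrm{KL}(\pi_k\|\nu_k)+\xi_k^\top(x'-x)_{J_k}.
$$
By optimality of $x$, we have $\sum_k2^k\xi_k^\top(x'-x)_{J_k}\ge0$. Thus $(x,\pi)$ solves (2), and every feasible $\rho$ satisfies
$$
\mathcal F(\rho)\ \ge\ \mathcal E+\sum_k2^k\,\mathrm{KL}(\rho_k\|\pi_k). \tag{6}
$$

**Effect of a refresh.** Suppose that term $i$, of class $k$, is refreshed. The added penalty $\phi=\frac{2a_i}\delta(q-g_i)_+$ is non-negative and depends only on the coordinates $J_k$. At the center,
$$
\phi(x)\ge a_i\theta_i/\delta=d_i .
$$
The set where $q-g_i$ is at least its value at $x$ is either a closed halfspace containing $x_{J_k}$ or the whole space. By Lemma A.1, $\pi_k(\phi\ge d_i)\ge1/3$.

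Put $s=d_i/2^k\le1$. Using $1-\exp(-s)\ge3s/5$ on $[0,1]$, we get
$$
\mathbb E_{\pi_k}\exp(-\phi/2^k)\ \le\ 1-\tfrac13\big(1-\exp(-s)\big)\ \le\ \exp(-s/5).
$$
By (6) and the Gibbs inequality, every feasible $\rho$ satisfies
$$
\mathcal F(\rho)+\mathbb E_{\rho_k}\phi\ \ge\ \mathcal E-2^k\log\mathbb E_{\pi_k}\exp(-\phi/2^k)\ \ge\ \mathcal E+d_i/5 .
$$
So the refresh increases $\mathcal E$ by at least $d_i/5$, while it increases $C$ by $d_i$. Since $\mathcal E\ge0$ initially, at step 4 we have
$$
\mathcal E\ge C/5. \tag{7}
$$

**Comparison with a fixed point.** At step 4, $C\ge C_0\ge m$. Lemma 2.1 then gives
$$
\sum_{t:\,i_t=i}\omega_t\le2C\qquad\text{for every } i. \tag{8}
$$
Let $\Phi=\sum_k\Phi_k$, and fix $z\in\Theta'$. Let $\rho_k$ be the $J_k$-marginal of the uniform distribution on $K=z+\alpha(\Theta'-z)$. Since $K\subseteq\Theta'$, this family is feasible. By Lemma A.2, the density of $\rho_k$ with respect to $U_k$ is at most $(d/\alpha)^{|J_k|}$.

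If $j\in J_k$, then $2^k<2\max_{i:\,j\in V_i}d_i$. Summing these distinct powers of two for each $j$ gives $\sum_k2^k|J_k|\le4R$. Therefore
$$
\sum_k2^k\,\mathrm{KL}(\rho_k\|U_k)\ \le\ 4R\log(d/\alpha)\ \le\ C/20 .
$$

Every $z'\in K$ satisfies $\|z'-z\|_\infty\le2\alpha$. Each function $q_t-g_{i_t}$ has $d_{i_t}$ slopes, all in $[-2,2]$. Using (8) and $\delta>\varepsilon/(4H)$,
$$
\Phi(z')-\Phi(z)\ \le\ \frac2\delta\sum_t4\alpha\,d_{i_t}\omega_t\ \le\ \frac{16\alpha mC}{\delta}\ \le\ \frac C{20}.
$$
Thus $\mathcal E\le\Phi(z)+C/10$, and (7) yields $\Phi(z)\ge C/10$. In other words,
$$
\Psi(z):=\frac1{2C}\sum_t\omega_t\,(q_t-g_{i_t})_+(z)\ \ge\ \frac\delta{40}=\frac\Delta{160H}\qquad\text{for all } z\in\Theta'.
$$

**The new surrogates.** On $\Theta\setminus\Theta'$ we have $h_0>\Delta/4$. Since $h_0$ and $\Psi$ are non-negative, $h_0+\Psi\ge\Delta/(160H)$ on all of $\Theta$. Moreover, for every $z$,
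$$
\ell+h_0(z)+\Psi(z)=\max_{\beta}\sum_ig_i'(z).
$$
The sum on the right is affine in $z$ and affine in $\beta$. By the minimax theorem, some $\beta$ achieves $\min_\Theta\sum_ig_i'\ge\ell+\Delta/(160H)$.

Finally, (8) shows that $g_i'$ is a convex combination of surrogates of $f_i$. It is therefore a surrogate. ∎

### B.3. Proof of Proposition 2.1

After step 1, we have $u\le f(\hat x)+n\eta$. Each $g_i$ varies by at most $2d_i$ on $\Theta$, so $\ell\ge f(\hat x)-n\eta-2m$. The initial gap is thus at most $2m+2n\eta\le3m$.

A phase that ends in step 3 multiplies $\Delta$ by $3/4$. A phase that ends in step 4 multiplies it by at most $1-1/(160H)$, by Lemma 2.2. There are hence at most $\lceil160H\log(3m/\varepsilon)\rceil=O(L^2)$ phases. The output is an $\varepsilon$-solution, because $\ell\le f^\star\le f(\hat x)\le u$ throughout.

The surrogates of step 1 have total size $m$. Those of one phase have total size $C\le C_0+m=O(m+RL)$. ∎

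### B.4. Proof of Lemma 2.3

**Finite differences.** Set $\rho=\eta/(8d_i)$ and $s=\rho\eta/(16d_i)$. Obtain $y$ by adding independent uniform variables on $[-\rho,\rho]$ to the coordinates $V_i$ of $x$. Let $\mathbf e_j$ be the $j$-th basis vector. With $2d_i+1$ queries, compute
$$
D_j^+=\frac{f_i(y+s\mathbf e_j)-f_i(y)}s,\qquad D_j^-=\frac{f_i(y)-f_i(y-s\mathbf e_j)}s\qquad\text{for } j\in V_i .
$$
These numbers lie in $[-1,1]$, and every subgradient $w$ at $y$ satisfies $D_j^-\le w_j\le D_j^+$.

Fix all coordinates but $y_j$, and write $D_j^-=\psi(y_j)$. Then $D_j^+=\psi(y_j+s)$. The integrals of these two functions over an interval differ by at most $2s$, because $|\psi|\le1$. Hence $\mathbb E[D_j^+-D_j^-]\le s/\rho$. By Markov's inequality,
$$
\|D^+-D^-\|_1\le\eta/8
$$
with probability at least $1/2$. We repeat the draw until this holds, and return
$$
q(z)=f_i(y)+(D^+)^\top(z-y)_{V_i}-3\eta/8 .
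$$
For $z\in\Theta$ we have $\|z-y\|_\infty\le3$, and also $\|D^+-w\|_1\le\eta/8$. So $q(z)\le f_i(z)$. At $x$, we have $q(x)\ge f_i(x)-2d_i\rho-3\eta/8\ge f_i(x)-\eta$.

**Rounding.** Since $f_i(0)=0$, we have $|f_i(x)|\le d_i$. Rounding $f_i(x)$ up to a multiple of $\eta$ gives a value with $O(L)$ bits.

Let $b+w^\top z$ be a tangent at $x$, so that $|b|\le2d_i$. Round each $w_j$ toward zero to a multiple of $\eta/(4d_i)$. This changes the function by at most $\eta/4$ on $\Theta$. Then replace $b$ by $b-\eta/4$, rounded down to a multiple of $\eta/4$. On $\Theta$, the result lies below the tangent and within $3\eta/4$ of it. It takes $O(d_iL)$ bits. ∎

### B.5. Proof of Lemma 3.1

Fix a term $i$ and a moment of the phase. Let $x_1,\dots,x_T$ be the entries of the list, where $T\le N$. Let $\theta_{i,t}$ be the tolerance when $x_t$ was appended, and let $c$ be the number of cuts of term $i$ so far. Define
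$$
G_t(p)=p(x_t)-\gamma\theta_{i,t}.
$$
By B.3 we have $\Delta\le3m$, so $|G_t|\le1+d_i+\Delta/4\le3m$ on $\mathcal B_i$.

The weight $W_i$ equals $\exp(\kappa\sum_tG_t)$ on the convex set of triples that have survived all cuts, and is zero elsewhere. It is therefore log-concave. Let $Z$ be its average over $\mathcal B_i$.

**Lower bound on $Z$.** Let $\mathcal N\subset\mathcal B_i$ be the set of triples with $b\le-1/2$ and $\|w\|_\infty\le1/(2d_i)$. Such triples satisfy $p(z)\le0$ on $\Theta$. Every cut has $e\ge0$ by (1) and (5), so they all survive. In particular, the centroid in Algorithm 2 is well defined, and $\bar\gamma_i>0$.

Take any surviving triple $p$. The set $(1-1/N)p+\mathcal N/N$ also survives. It fills a fraction
$$
\tfrac14\,(2d_i)^{-d_i}N^{-(d_i+2)}
$$
of $\mathcal B_i$. On this set, $\kappa\sum_tG_t$ differs from its value at $p$ by at most $6m\kappa\le2$. Hence
$$
\log Z\ \ge\ \kappa\sum_tG_t(p)-2-\log4-d_i\log(2d_i)-(d_i+2)\log N .
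$$

**Upper bound on $Z$.** Initially $Z=1$. When $x_t$ is appended, the mean of $G_t$ under the normalized weight is $\bar\gamma_i(\tau_i(x_t)-\theta_{i,t})\le0$. By Hoeffding's lemma, $Z$ is multiplied by at most $\exp(1/(2N))$.

At a cut, (5) gives $\bar p_i(z)\ge\bar\gamma_ie$. The closure of the removed halfspace thus contains the centroid. By Lemma A.1, $Z$ is multiplied by at most $2/3$. Therefore
$$
\log Z\le\tfrac12-c\log\tfrac32 .
$$

Combining the two bounds, every surviving $p$ satisfies
$$
c\log\tfrac32+\kappa\sum_{t=1}^TG_t(p)\ \le\ 7d_i\log(2mN). \tag{9}
$$

**Number of cuts.** The triple $p=0$ survives every cut, and $G_t(0)=0$. So (9) gives $c=O(d_iL)$.

**Quality of the average.** Suppose that $T=N$, and let $y$ be the average of the list. Let $b+w^\top z$ be a tangent of $h_i$ at $y$; its slopes lie in $[-2,2]$. By (1), $h_i(\hat x)\le\Delta\le3m$. Hence $0\le h_i(y)\le7m$ and $|b|\le9m$.

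The triple $p=(b,w,1)/(10m)$ therefore belongs to $\mathcal B_i$. It survives every cut, because $b+w^\top z\le h_i(z)\le e$. Let $\bar\theta_i$ be the average of the $\theta_{i,t}$. Then
$$
\sum_tG_t(p)=\frac N{10m}\big(h_i(y)-\bar\theta_i\big),
$$
and (9) gives
$$
h_i(y)\ \le\ \bar\theta_i+\frac{210\,m^2d_i\log(2mN)}{\sqrt N}.
$$
Summing over $i$, and using Lemma 2.1 and (4), we obtain $\sum_ih_i(y)\le\Delta/4+\varepsilon/4$. All centers lie in $\Theta'$, so $h_0(y)\le\Delta/4$. Since $\varepsilon<\Delta$, (1) gives $f(y)\le\ell+3\Delta/4$. ∎

### B.6. Proof of Proposition 3.1

Each iteration of Algorithm 2 appends a point, makes a cut, or returns a surrogate. A phase allows at most $N$ iterations of the first kind and $O(mL)$ of the second, so every search terminates. Its outcome is valid, by (3) and Lemma 3.1. Proposition 2.1 therefore applies.

Each value requested by Algorithm 2 is followed by a cut or a refresh. A phase has at most $C_0+1$ refreshes, so it requests $O((m+R)L)$ values. The whole run requests $O((m+R)L^3)$ values, and surrogates of total size $O((m+R)L^3)$. Lemma 2.3 converts these counts into the two stated costs.

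In the blackboard model, we break all ties by a fixed rule. The centers, ages and weights are then functions of the values and surrogates already written. Every machine can compute the next request and the final output, so no other message is needed. ∎

### B.7. Proof of Proposition 4.1

**Correctness.** By Lemma A.4, the functions $f_i$ satisfy the assumptions of Section 2. Since $x=\int_0^1z_s\,ds$, and $g_i$ and $\tau_i$ are affine,
$$
h_i(x)=\int_0^1h_i(z_s)\,ds,\qquad \int_0^1\tau_i(z_s)_+\,ds\ \ge\ \tau_i(x)\ >\ \theta_i\ >\ 0 .
$$
The sampling density is thus well defined. Both kinds of cut satisfy (5), and a returned tangent satisfies $q(x)-g_i(x)=h_i(x)\ge\theta_i/2$. Lemma 3.1 and Proposition 2.1 therefore hold for every outcome of the draws.

Take $\varepsilon=1/(4M)$, and let $\hat x$ be the output. The number $f(\hat x)$ is an average of $(F(S)-F(\emptyset))/(2M)$ over the level sets $S$ of $\hat x$. The best of these sets has $F(S)\le\min F+1/2$, so it is a minimizer. It can be found with $m$ queries, since the level sets have at most $d_i$ distinct non-empty intersections with $V_i$.

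**Cost.** Initialization takes $O(m)$ queries. As in B.6, step 3 is executed $O((m+R)L^3)$ times. Each execution spends $\lceil\log_2d\rceil$ queries on thresholds. The tangents that lead to a refresh cost $O((m+R)L^3)$ queries in total.

It remains to count the tangents computed when $h_i(x)<\theta_i/2$. In that case, since $h_i\ge0$, a single draw fails to give a cut with probability
$$
\frac{\int_0^1\mathbf 1\{h_i(z_s)>\tau_i(z_s)\}\,\tau_i(z_s)_+\,ds}{\int_0^1\tau_i(z_s)_+\,ds}\ \le\ \frac{h_i(x)}{\theta_i}\ <\ \frac12 .
$$
All the draws fail with probability at most $1/d$. Given the past, such a tangent thus costs at most $d_i/d\le1$ queries in expectation per execution. Since $L=O(\log(2ndM))$, the bound follows. ∎

### B.8. Proof of Proposition 5.1

**The instances.** Let $\psi(t)=t^2/4$ on $[-1,1]$, extended by its tangents outside this interval. For vectors $c_i\in[-1,1]^{V_i}$, set
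$$
f_i(x)=\sum_{j\in V_i}\Big(\psi(x_j)-\tfrac12c_{ij}x_j\Big).
$$
These functions satisfy the assumptions of Section 2.

Let $n_j$ be the number of terms that use coordinate $j$, and let $x_j^\star=\frac1{n_j}\sum_{i:\,j\in V_i}c_{ij}$. On $\Theta$,
$$
f(x)-f^\star=\frac14\sum_jn_j(x_j-x_j^\star)^2 .
$$
From an $\varepsilon$-solution $\hat x$ and the vectors $c_{i'}$ with $i'\ne i$, form the estimate
$$
\hat c_{ij}=n_j\hat x_j-\sum_{i'\ne i:\,j\in V_{i'}}c_{i'j}.
$$
Since $n_j\le n$, it satisfies
$$
\|\hat c_i-c_i\|_2\ \le\ 2\sqrt{n\varepsilon}\ \le\ 0.02/\sqrt m. \tag{10}
$$

**Evaluations.** Draw the $c_{ij}$ as independent centered Gaussians with variance $1/(24m)$. Let $A$ be the event that they all lie in $[-1,1]$. By Markov's inequality, $\mathbb P(A)\ge23/24$. So with probability more than $0.6$, $A$ holds and the algorithm succeeds.

Fix $i$, and condition on the coins and on the vectors $c_{i'}$ with $i'\ne i$. A query to $f_i$ reveals one linear measurement of $c_i$. If the algorithm stops after fewer than $d_i$ such queries, some unit vector is orthogonal to all the measurements. Given the answers, the component of $c_i$ along this vector is still a centered Gaussian with variance $1/(24m)$. Then (10) holds with probability at most $0.04\sqrt{24}/\sqrt{2\pi}<0.1$.

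Hence, with probability at least $1/2$, $A$ holds and $f_i$ is queried at least $d_i$ times. Summing over $i$, the expected number of queries given $A$ is at least $m/2$.

**Bits.** Draw the $c_{ij}$ independently and uniformly from $\{-1,1\}$. By (10), a successful output and the other vectors determine $c_i$.

Fix $i$, all the coins, and the other vectors. The protocol becomes a binary tree that branches only on the bits of machine $i$. At most $2^{d_i-1}$ of its leaves have depth less than $d_i$, and each leaf is successful for at most one value of $c_i$. So the protocol succeeds with fewer than $d_i$ bits from machine $i$ with probability at most $1/2$.

Machine $i$ therefore writes at least $d_i$ bits with probability at least $2/3-1/2=1/6$. Summing over $i$ gives an expected cost of at least $m/6$. ∎
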